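# The Objectives That Selection Can Optimize Under Noisy Fitness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under noisy fitness, proportional selection favors the mean and truncation selection favors a quantile. This paper asks what can be optimized by an arbitrary selection rule that sees fitness scores but neither genomes nor ancestry, with no mutation or crossover. With two evaluations per individual, every continuous function of a distribution of bounded scores can be optimized exactly in the infinite population model.

For finite populations, we assume finitely many score values, each with probability bounded away from zero. Two evaluations per individual then find a near-optimal genome among $n$ using $O(n)$ evaluations in total, at any fixed accuracy and confidence. With one evaluation per individual, this is possible for a continuous objective exactly when its levels are separated by growth rates in fluctuating environments. Given at least three score values, conditional value at risk and mean minus variance fail this test. For every $\gamma>0$ and fine enough accuracy, they require $n^{3/2-\gamma}$ evaluations, and $n^{2-\gamma}$ if each individual has at most $n^{o(1)}$ offspring.

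**General Terms:** Theory

**Keywords:** Noisy fitness, selection mechanisms, risk measures, lower bounds

## 1. INTRODUCTION

An evolutionary algorithm with a noisy fitness function has an attitude toward risk, whether or not its designer chose one. Goschin, Littman and Ackley [9] traced this attitude to the selection rule. In an infinite population, proportional selection finds the genome with the best mean, truncation selection finds the one with the best quantile, and tournament selection may cycle. They pointed out that users would rather specify the objective themselves.

Many objectives of interest are neither means nor quantiles. Examples are the mean minus a multiple of the variance, the Sharpe ratio, and the conditional value at risk (CVaR), which averages the worst outcomes. The usual approach is to evaluate each individual many times and select on an estimate of the objective. For CVaR, the estimate has a bias that disappears only as the number of evaluations per individual grows.

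We determine how many evaluations per individual selection needs. There are three results.

1. **Two evaluations suffice.** For every continuous objective on bounded scores, there is a predetermined sequence of transformations of two scores under which proportional selection converges to the best genomes in an infinite population (Theorem 4.1).

2. **One evaluation suffices for an explicit class and no more.** Take a finite population, a continuous objective, and finitely many scores with probabilities bounded away from zero. With two evaluations per individual, $O(n)$ evaluations always find a near-optimal genome among $n$. With one, the same holds for the *survival objectives* of Section 4.2. Every other objective needs $n^{1+\Omega(1)}$ evaluations at some fixed accuracy and confidence (Theorem 5.1).

3. **Common risk measures lie far outside this class.** In the same setting, suppose that mixing two distributions can produce one that is worse than both. As the required accuracy becomes finer, the exponent in the lower bound approaches $3/2$. It approaches $2$ if no individual has more than $n^{o(1)}$ offspring (Theorem 5.2). This covers CVaR, mean minus variance and the Sharpe ratio when there are at least three scores.

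The lower bounds allow unlimited memory and computation and a varying population size. They therefore bear on the old question of whether to resample or to enlarge the population [7]: for these objectives, no choice of population size makes up for the missing second evaluation. Like the analysis in [9], ours concerns selection alone. The constants in our upper bounds depend on the objective and the accuracy and can be very large.

Section 2 defines selection rules, and Section 3 shows both phenomena on three genomes. Sections 4 and 5 treat infinite and finite populations. Section 6 discusses earlier work.

## 2. SELECTION MECHANISMS

There are $n$ genomes. Evaluating genome $i$ returns an independent draw from its *fitness distribution* $p_i$ on a set $\mathcal X$ of scores. Different genomes may have the same distribution. An *objective* is a real function $T$ of distributions, and we seek a genome maximizing $T(p_i)$.

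A *$k$-sample rule* fixes an integer $r\ge1$ and starts with $r$ copies of each genome. In every generation, the individuals are placed in a fresh uniformly random order and each is evaluated $k$ times. The rule sees the resulting list of $k$-tuples. It then does one of two things:

- It assigns a number of offspring to each position. The offspring are exact copies of their parents and form the next generation.
- It stops and returns the individual at one position.

Its decisions may depend in any way on $n$, on $T$, on all lists seen so far, and on private randomness. Its *budget* is a bound on the total number of evaluations that it never exceeds. Proportional, tournament and truncation selection, with ties broken at random, are one-sample rules.

Our positive results use simple building blocks. A *$k$-sample schedule* is a finite sequence $s_1,\dots,s_L$ of bounded nonnegative functions on $\mathcal X^k$, one for each generation. An individual with scores $x_1,\dots,x_k$ has $s_l(x_1,\dots,x_k)$ offspring, rounded up or down independently so as to preserve the mean. An individual with distribution $p$ then has, in expectation,

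$$M(p)=\prod_{l=1}^L E_p[s_l(X_1,\dots,X_k)]$$

descendants. We call $M$ the *multiplier* of the schedule. Concatenating schedules multiplies their multipliers.

## 3. THREE GENOMES: OPTIMIZING THE LOWER TAIL

Let the scores be $1,\dots,m$, and let $F$ be the cumulative distribution function of $p$. For $0<\alpha<1$, the mean of the worst $\alpha$ fraction of outcomes is

$$\mathrm{CVaR}_\alpha(p)=1+\sum_{x=1}^{m-1}\max\{0,\,1-F(x)/\alpha\}.$$

Take $m=3$, $\alpha=1/2$ and

$$p'=(0.2,\,0.4,\,0.4),\qquad q=(0.25,\,0.25,\,0.5),\qquad p''=(0.3,\,0.1,\,0.6).$$

Their values are $1.6$, $1.5$ and $1.6$. Since $q$ is the average of the other two, every one-sample schedule has $M(p')M(p'')\le M(q)^2$. Suppose the population consists mostly of $q$ and contains a rare improvement, which may be either $p'$ or $p''$. Whatever amplifies one possibility suppresses the other.

An objective is *quasi-concave* if no mixture of two distributions is worse than both. For $m\ge3$, $\mathrm{CVaR}_\alpha$ is never quasi-concave. To see this, start from $F(1)=\alpha/2$ and $F(2)=\alpha$, and perturb this pair by $\pm(d,-2d)$ for small $d>0$. Both perturbations raise the value by $d/\alpha$.

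Mean minus a positive multiple of the variance, and the Sharpe ratio (mean over standard deviation), also fail to be quasi-concave for $m\ge3$. Along their level sets, the second moment is a strictly convex function of the mean. Mixing two equally good distributions with different means therefore gives a worse one.

A second evaluation removes the obstacle in the example. Let $h(x)=\mathbf 1\{x=2\}-1/4$ and $s(x,x')=1+h(x)h(x')$. The multiplier $1+(E_ph)^2$ favors both $p'$ and $p''$ over $q$. A single function of two scores can only give a quadratic multiplier, but successive generations multiply, and every real polynomial in one variable is a product of linear and quadratic factors.

## 4. INFINITE POPULATION ANALYSIS

In the model of [9], genome $i$ makes up a fraction $w_i^t$ of generation $t$, with $w_i^0>0$. Proportional selection on the transformed scores $s_t$ gives

$$w_i^{t+1}=\frac{w_i^t\,E_{p_i}[s_t]}{\sum_j w_j^t\,E_{p_j}[s_t]}.\tag{1}$$

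### 4.1 Two Samples: Every Continuous Objective

In this subsection, $\mathcal X$ is any compact metric space. The set $\mathcal P$ of all distributions on $\mathcal X$ has the topology of weak convergence, in which it is compact.

THEOREM 4.1. (Universality of two-sample selection) *Let $T$ be defined on a subset of $\mathcal P$, and suppose that on this subset it is a pointwise limit of continuous functions on $\mathcal P$. There are positive continuous functions $s_0,s_1,\dots$ on $\mathcal X^2$, depending only on $T$, with the following property. For every finite set of genomes with distributions in the domain of $T$, and all positive initial weights, Equation 1 gives*

$$\lim_{t\to\infty}w_i^t=0\quad\text{whenever}\quad T(p_i)<\max_jT(p_j).$$

For scores in a bounded interval, CVaR and mean minus variance are continuous. Lower and upper quantiles are limits of averages of the quantile function over shrinking windows. The Sharpe ratio is the limit obtained by adding a vanishing constant to its denominator. All of these are therefore optimized exactly, without feedback from the population.

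LEMMA 4.2. *Let $T$ be continuous on $\mathcal P$ and let $\gamma>0$. There is a two-sample schedule of positive continuous functions with $|\log M-T|\le\gamma$ on $\mathcal P$. Moreover, the multiplier $M'$ of each initial segment satisfies $|\log M'-\lambda T|\le\gamma$ on $\mathcal P$ for some $\lambda\in[0,1]$.*

PROOF. Consider finite sums

$$\Phi(p)=\sum_a\epsilon_a\,(E_ph_a)^{L_a},$$

where $\epsilon_a=\pm1$, $L_a\ge1$ and $h_a$ is continuous. By the polarization identity, these include every product $E_ph_1\cdots E_ph_L$. They thus form an algebra that contains the constants and separates distributions. By the Stone–Weierstrass theorem, we can choose $\Phi$ within $\gamma/2$ of $T$.

The polynomial $1+\epsilon_ay^{L_a}$ has constant term $1$, and its roots lie on the unit circle. It is therefore a product of factors $1\pm y$ and $1-2y\cos\phi+y^2$. For an integer $R$, put $g=R^{-1/L_a}h_a$ and $y=E_pg$. Since the two evaluations are independent, these factors are the expectations of

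$$1\pm g(x)\qquad\text{and}\qquad 1-\big(g(x)+g(x')\big)\cos\phi+g(x)g(x').\tag{2}$$

Let a *pass* consist of one generation for each factor of each term of $\Phi$. Its length does not depend on $R$. As $R\to\infty$, the functions in (2) tend to $1$ uniformly, so they are eventually positive. The multiplier of a pass is

$$\prod_a\Big(1+\frac{\epsilon_a(E_ph_a)^{L_a}}{R}\Big)=\exp\Big(\frac{\Phi(p)}R+O(R^{-2})\Big),$$

uniformly in $p$. Run $R$ passes. After $j$ complete passes and any part of the next, the logarithm of the multiplier is $(j/R)\Phi+o(1)$, uniformly in $j$ and $p$. Taking $R$ large proves both claims. □

PROOF OF THEOREM 4.1. Let $T_1,T_2,\dots$ be continuous and converge pointwise to $T$. Concatenate the schedules that Lemma 4.2 gives for $T_b$ with $\gamma=1/b$. At any time $t$ during schedule $b+1$,

$$\log\frac{w_i^t}{w_j^t}=\sum_{a=1}^b\Big(T_a(p_i)-T_a(p_j)+O(1/a)\Big)+O(1)=b\big(T(p_i)-T(p_j)\big)+o(b).$$

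This tends to $-\infty$ if $T(p_i)<T(p_j)$. □

### 4.2 One Sample: Survival Objectives

From now on, $\mathcal X=\{1,\dots,m\}$ with $m\ge2$. Let $\Delta$ be the set of distributions with full support, and let $\Delta_\kappa$ be the set of those with $p(x)\ge\kappa$ for all $x$. We write $u$ for the uniform distribution, $s\cdot p$ for $E_p[s]$, and $|\cdot|$ for the Euclidean norm.

Every nonzero $s\ge0$ can be written as $s=(s\cdot u)(1+h)$, where $h$ lies in the compact set

$$H=\Big\{h:\ \sum_xh(x)=0,\ h\ge-1\Big\}.$$

We call $h$ the *tilt* of $s$. For $p\in\Delta_\kappa$ we have $1+h\cdot p\ge m\kappa$. Hence, for any distribution $v$,

$$\Big|\frac{s\cdot v}{s\cdot p}-1\Big|\le\frac{|h|\,|v-p|}{m\kappa}.\tag{3}$$

Let $\Gamma$ be the compact set of pairs $(e,\rho)$ with $|e|=1$, $\sum_xe(x)=0$, $\rho\ge0$ and $\rho e\in H$. Define

$$\varphi_{e,\rho}(p)=\frac{\log(1+\rho\,e\cdot p)-\rho\,e\cdot p}{\rho^2}\quad(\rho>0),\qquad \varphi_{e,0}(p)=-\frac{(e\cdot p)^2}2 .$$

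A *growth function* is a function on $\Delta$ of the form

$$\Psi(p)=\ell\cdot p+\int_\Gamma\varphi_{e,\rho}(p)\,d\mu(e,\rho),\tag{4}$$

where $\ell\in\mathbb R^m$ and $\mu$ is a finite nonnegative measure. Its *norm* is $\|\Psi\|=|\ell|+\mu(\Gamma)$.

Equation 4 is modeled on the Lévy–Khintchine formula. The linear term describes steady weak selection. Mass at $\rho=0$ describes weak selection that rapidly reverses direction, and mass at $\rho>0$ describes episodes of strong selection.

LEMMA 4.3.

*(a) Growth functions are concave and real analytic on $\Delta$. The norm depends only on the function and vanishes only for $\Psi=0$. On $\Delta_\kappa$, both $|\Psi|$ and the Lipschitz constant of $\Psi$ are at most $\Lambda\|\Psi\|$, where $\Lambda$ depends only on $m$ and $\kappa$.*

*(b) The growth functions of norm $1$ form a compact set under pointwise convergence.*

*(c) Let a one-sample schedule consist of nonzero functions with tilts $h_l$. Then $\log M$ plus any constant is a growth function of norm at least $\sum_l|h_l|^2$.*

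*(d) On $\Delta_\kappa$, every growth function is a uniform limit of functions $\lambda\log M$, with $\lambda>0$ and $M$ as in (c).*

PROOF. (a) Each $\varphi_{e,\rho}$ is concave, and

$$\varphi_{e,\rho}(p)=-(e\cdot p)^2\int_0^1\frac{z\,dz}{1+z\rho\,e\cdot p}.$$

On $\Delta_\kappa$ the denominator is at least $m\kappa$. So $\varphi$ is continuous in $(e,\rho)$, and it is holomorphic and uniformly bounded in $p$ on a fixed complex neighborhood of $\Delta_\kappa$. This gives analyticity and the bounds. At $u$, each $\varphi_{e,\rho}$ has value and gradient zero, and its Hessian along the simplex has trace $-1$. Thus $\ell\cdot p$ is the tangent to $\Psi$ at $u$, and $-\mu(\Gamma)$ is the trace of its Hessian there. Both are determined by $\Psi$.

(b) Since $\Gamma$ is compact, the pairs $(\ell,\mu)$ with $|\ell|+\mu(\Gamma)=1$ form a compact set under weak convergence of $\mu$. Each value $\Psi(p)$ is continuous in the pair.

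(c) Put mass $|h_l|^2$ at $(h_l/|h_l|,|h_l|)$ for each nonzero tilt. What remains is affine, and affine functions on $\Delta$ have the form $\ell\cdot p$.

(d) The uniform limits form a closed convex cone, because positive coefficients can be approximated by rationals and realized by repeating schedules. The cone contains every $\ell\cdot p=\lim_{\rho\downarrow0}\rho^{-1}\log(1+\rho\,\ell\cdot p)$. It therefore contains $\varphi_{e,\rho}$ for $\rho>0$, their limits at $\rho=0$, and their integrals. □

DEFINITION 4.4. A continuous objective $T$ on $\Delta$ is a *survival objective* if, for every real $c$, there is a growth function that is positive on $\{T>c\}$ and negative on $\{T<c\}$.

In words, each level has an environment in which better genomes grow and worse ones decline. The class contains:

- every expected utility;
- every quantile, made continuous by adding a uniform variable $U$ on $[0,1]$ to the score, using $\Psi(p)=\Pr_p(X+U>c)-\theta$;
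- every concave quadratic in $p$, including mean *plus* a positive multiple of the variance and the expected best of two draws;
- every product of positive expectations, such as mean performance times the probability of avoiding the worst score.

Concavity of growth functions makes every survival objective quasi-concave. The converse is false. A growth function that is positive somewhere has nonzero gradient on its zero set, so the level sets cannot have corners, as those of $\min\{p(1),p(2)\}$ do for $m\ge3$.

## 5. FINITE POPULATION ANALYSIS

Call a rule *$(\varepsilon,\delta,\kappa)$-successful* if, for all $p_1,\dots,p_n\in\Delta_\kappa$, it returns a genome of value at least $\max_iT(p_i)-\varepsilon$ with probability at least $1-\delta$. Constants in $O(\cdot)$ may depend on $T,m,\varepsilon,\delta$ and $\kappa$.

THEOREM 5.1. (Cost of selection) *Let $T$ be continuous on $\Delta$.*

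*(a) For all $\varepsilon,\delta,\kappa>0$ and all large $n$, there is a successful two-sample rule with budget $O(n)$. It runs for $O(\log n)$ generations and gives each individual $O(1)$ offspring.*

*(b) If $T$ is a survival objective, the same holds for one-sample rules.*

*(c) If $T$ is not a survival objective, there are $\varepsilon,\delta,\kappa,\xi>0$ such that, for all large $n$, no one-sample rule with budget $n^{1+\xi}$ is successful.*

THEOREM 5.2. (Objectives that are not quasi-concave) *Let $T$ be continuous on $\Delta$ and not quasi-concave. There are $\delta,\kappa>0$ with the following properties.*

*(a) For every $\beta\in(1,3/2)$ there is $\varepsilon>0$ such that, for all large $n$, no one-sample rule with budget $n^\beta$ is successful.*

*(b) The same holds for every $\beta\in(1,2)$ among rules that give no individual more than $n^{(2-\beta)/2}$ offspring.*

The first generation already costs $n$ evaluations, so the upper bounds have optimal order in $n$. We prove them in Section 5.1 and the lower bounds in Sections 5.2 and 5.3.

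Both arguments use a comparison due to Hoeffding [11, Theorem 4]. For a sample of fixed size from a finite list of numbers, the expectation of a convex function of the sum is no larger without replacement than with replacement.

### 5.1 Ratchet Selection: Linear Cost

PROOF OF THEOREM 5.1(a) AND (b). We work on $\Delta_\kappa$. In both cases, for any $a<b$ there is a schedule with

$$M\le1/2\ \text{ on }\{T\le a\},\qquad M\ge2\ \text{ on }\{T\ge b\},\tag{5}$$

whose multiplier lies between positive constants. For (a), extend $T$ continuously from $\Delta_\kappa$ to $\mathcal P$, and apply Lemma 4.2 to a large multiple of $T-(a+b)/2$. For (b), the growth function for the level $(a+b)/2$ is bounded away from zero on the two compact sets in (5). Approximate it by Lemma 4.3(d) and repeat the resulting schedule.

The optimal value $T^*$ is unknown. The rule must therefore raise its standard without ever raising it so far that the population dies. We describe the rule and then check that it rises neither too far nor too little.

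**1. The rule.**

Choose $c_j=c_0+j\varepsilon/2$ and $J\ge1$ with $c_1\le\min T$ and $c_J\ge\max T$. For $0\le j\le J$, let $S_j$ satisfy (5) for $(c_j,c_{j+1})$. Let $K\ge1$ bound the ratio between the multipliers of any two of these schedules. Fix $L$ with $2^L\ge\max\{128K,2/\delta\}$.

Form a ladder of schedules. For $0\le j<J$ and $0\le a<L$, in lexicographic order, the ladder has a *rung* of *level* $c_j$, consisting of $L-a$ copies of $S_j$ and $a$ copies of $S_{j+1}$. The last rung is $L$ copies of $S_J$ and has level $c_J$. The multiplier $R$ of a rung of level $c$ satisfies

$$R\le2^{-L}\ \text{ on }\{T\le c\},\qquad R\ge2^L\ \text{ on }\{T\ge c+\varepsilon\}.\tag{6}$$

Moving up one rung divides $R$ by at most $K$. The first rung has $R\ge2^L$ everywhere, and the last has $R\le2^{-L}$ everywhere. Let $B$ bound the number of descendants of one individual under one rung.

Put $f=\lceil\log_2n\rceil$ and $N_i=r\lceil n2^{-i}\rceil$, where the constant $r$ is chosen last. Start on the first rung. Round $i=0,\dots,f$ begins with $N_i$ individuals and proceeds as follows.

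- Run the current rung, and let $g_i$ be the factor by which the population has grown.
- If $g_i>4K$, move up one rung.
- If $i<f$, spend one generation keeping a uniformly random subset of size $N_{i+1}$. If $i=f$, return a uniformly random individual.

If an instruction cannot be carried out, the rule gives up. The stated bounds on budget, generations and offspring are immediate.

**2. The population keeps growing.**

Let $\bar R_i$ be the population average of the current multiplier at the start of round $i$, and let $\overline{R_i^2}$ be the average of its square. Put $a_i=N_i^{-1/4}$. By Chebyshev's inequality, the following hold up to factors $1\pm a_i$, except with probability $O(N_i^{-1/2})$:

- the number of descendants is $N_i\bar R_i$;
- the sum of $R$ over the descendants is $N_i\overline{R_i^2}$;
- keeping a random subset preserves the average of $R$.

The implied constant does not depend on $r$. Since $N_i\ge r2^{f-i-1}$, both $\sum_ia_i$ and the total failure probability tend to zero as $r\to\infty$, uniformly in $n$.

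On these events, the average of the old multiplier in the next population is at least

$$(1-3a_i)\,\overline{R_i^2}/\bar R_i\ \ge\ (1-3a_i)\bar R_i.$$

If the rung changes, then $\bar R_i>4K/(1+a_i)$, and so $\bar R_{i+1}\ge4(1-4a_i)$. By induction, $\bar R_i\ge4\prod_{i'<i}(1-4a_{i'})\ge2$ for large $r$. Hence $g_i\ge1$, no round is run on the last rung, and every instruction can be carried out.

**3. The level ends above $T^*-\varepsilon$.**

Call a round *early* if its level is at most $T^*-\varepsilon$. The early rounds form an initial segment. Let $Z_i$ count the copies of a fixed optimal genome at the start of round $i$.

In an early round, (6) gives these copies at least $2^LZ_i$ descendants in expectation. Each descendant is kept with probability at least $1/(2g_i)\ge1/(2B)$. Two applications of Chebyshev's inequality give

$$Z_{i+1}\ge2^{L-3}Z_i/g_i,$$

except with probability $O(1/Z_i)$. The right side is at least $4Z_i$ if the rung stays the same. It is at least $Z_i/B$ in the at most $JL$ rounds in which the rung changes. Thus $Z_i\ge r4^i(4B)^{-JL}$ in all early rounds, except with total probability $O(1/r)$.

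Since $Z_f\le N_f=r$, round $f$ is not early when $n$ is large. By (6), the expected number of descendants in that round with value below $T^*-\varepsilon$ is at most $2^{-L}N_f$. There are at least $N_f$ descendants in all. The rule therefore fails with probability at most $2^{-L}$ plus the earlier failure probabilities, which is at most $\delta$ for large $r$. □

### 5.2 Arbitrary Selection: A Hidden Genome

The example of Section 3 concerns schedules. A general rule might detect the rare genome and adapt, or exploit extinction and very large families. We show that these options do not help within the stated budgets.

Let $\beta>1$ and $\eta>0$. A *$(\beta,\eta)$-trap* consists of *residents* $q_1,\dots,q_J\in\Delta$, *candidates* $p_1,\dots,p_I\in\Delta$, a *host* $q_{j(i)}$ for each candidate, and constants $A$ and $\xi\in(0,\eta]$. We require that every growth function satisfying

$$\Psi(q_j)\le\beta-1+\xi,\qquad\Psi(p_i)\ge-\xi\qquad\text{for all }i,j\tag{7}$$

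also satisfies

$$\|\Psi\|\le A,\qquad\Psi(q_j)\ge-\eta,\qquad\Psi(p_i)-\Psi(q_{j(i)})\le\eta\qquad\text{for all }i,j.\tag{8}$$

Informally, selection that respects the budget and endangers no candidate cannot make any candidate much more common relative to its host.

In *instance $0$*, the genomes are divided as evenly as possible into $J$ classes, and the $n_j$ genomes of class $j$ have distribution $q_j$. *Instance $i$* changes the distribution of one genome of class $j(i)$ to $p_i$.

PROPOSITION 5.3. *Fix a $(\beta,\eta)$-trap and $b>0$ with $\beta+b<2-4\eta$. Consider a one-sample rule with budget $n^\beta$. Assume either that $\beta-b<1-2\eta$, or that the rule gives no individual more than $n^b$ offspring. Then, on some instance $i\ge1$, the rule fails to return the changed genome with probability at least $1/I-o(1)$. The $o(1)$ term is uniform over rules.*

PROOF. Throughout, $n$ is large and $C$ denotes constants that depend only on the trap and on $b$.

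Call an individual *prolific* if it has more than $n^b$ offspring or is the one returned. Under either assumption, a run has $o(n^{1-2\eta})$ prolific individuals. Call an individual *clean* if none of its proper ancestors was prolific. Let $N_{j,t}$ be the number of clean individuals of class $j$ in generation $t$, and let $\hat q_{j,t}$ be their empirical score distribution.

Let $s_t(x)$ be the average number of offspring over all individuals of generation $t$ with score $x$, counting prolific individuals as having none. Set $s_t(x)=0$ if that score does not occur. Let $h_t$ be the tilt of $s_t$, with $h_t=0$ if $s_t=0$. Define

$$M_t(p)=r\prod_{t'<t}s_{t'}\cdot p,\qquad\zeta=n^{-1/2+\eta}.$$

Generation $t$ is *regular* if

- **(R1)** $M_t(p_i)\ge n^{-\xi}$ for all $i$;
- **(R2)** $N_{j,t}\ge n_jM_t(q_j)/2$ for all $j$;
- **(R3)** $|\hat q_{j,t}-q_j|\le\zeta$ for all $j$.

Let $\sigma$ be the first generation that is not regular. It is finite because $M_t=0$ after the run ends. Call $t$ *live* if $t\le\sigma$ and (R1) and (R2) hold at $t$. Whether $t$ is live is determined before generation $t$ is evaluated.

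Let $\mathcal F_t$ contain the whole history up to the birth of generation $t$, together with that generation's list of scores, the rule's decisions on it, and the vectors $\hat q_{j,t}$. It does not say which individual occupies which position. Given $\mathcal F_t$ and each individual's score, the individuals with score $x$ are matched uniformly to the positions with score $x$, independently for different $x$.

The proof has four steps:

1. Selection before time $\sigma$ is weak in total.
2. On instance $0$, regularity usually ends because (R1) fails for some candidate.
3. While that candidate is rare, the rule cannot detect it.
4. The candidate stays rare and then dies out.

**1. Selection is weak in total.**

We have $M_0=r\le n^{\beta-1}$. For $1\le t\le\sigma$, regularity of generation $t-1$ gives

$$n_jM_t(q_j)\le4N_{j,t-1}\,s_{t-1}\cdot\hat q_{j,t-1}\le4n^\beta,$$

since $N_{j,t-1}\,s_{t-1}\cdot\hat q_{j,t-1}$ is at most the size of generation $t$.

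Suppose that $t\le\sigma$ and that (R1) holds at $t$. Then $\log M_t/\log n$ is a growth function satisfying (7). By (8) and Lemma 4.3(c),

$$\sum_{t'<t}|h_{t'}|^2\le A\log n,\qquad M_t(q_j)\ge n^{-\eta},\qquad M_t(p_i)\le n^\eta M_t(q_{j(i)}).\tag{9}$$

In particular, $N_{j,t}\ge n^{1-\eta}/C$ in every live generation. The budget then forces $\sigma\le Cn^{\beta-1+\eta}$. Applying (9) at $\sigma-1$, the boundedness of $H$, and the Cauchy–Schwarz inequality, we get

$$\zeta\sum_{t<\sigma}|h_t|\le C\zeta\sqrt{\sigma\log n}\le Cn^{(\beta-2+3\eta)/2}\sqrt{\log n}=o(1).\tag{10}$$

All of these bounds hold on every run.

**2. On instance $0$, condition (R1) fails at $\sigma$ with probability $1-o(1)$.**

By Hoeffding's tail inequality, (R3) fails in a given live generation with conditional probability at most $2m\exp(-n^\eta/C)$. Summed over the possible generations, this is $o(1)$.

For (R2), fix $j$. Given $\mathcal F_t$, the number $N_{j,t+1}$ has mean $\nu_t=N_{j,t}\,s_t\cdot\hat q_{j,t}$. It is obtained by sampling numbers in $[0,n^b]$ without replacement, so its variance is at most $n^b\nu_t$.

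Put $D_t=N_{j,t+1}/\nu_t-1$ if $t<\sigma$ and (R1) holds at $t+1$. Otherwise put $D_t=0$. The condition is $\mathcal F_t$-measurable, and by (9) it implies $\nu_t\ge n_jM_{t+1}(q_j)/4\ge n^{1-\eta}/C$. The $D_t$ are therefore martingale differences with

$$E\sum_tD_t^2\le Cn^{\beta-1+\eta}\,n^{b-1+\eta}=o(1).$$

Thus $\sum_tD_t$ and $\sum_tD_t^2$ are both $o(1)$ with probability $1-o(1)$. On that event, if (R1) holds at $\sigma$, then (3) and (10) give

$$\frac{N_{j,\sigma}}{n_jM_\sigma(q_j)}=\prod_{t<\sigma}\frac{s_t\cdot\hat q_{j,t}}{s_t\cdot q_j}\,(1+D_t)=1+o(1).$$

So, outside an event of probability $o(1)$, (R1) at $\sigma$ would imply (R2) and (R3), contrary to the definition of $\sigma$.

It follows that for some $i$, the event

$$\mathcal E=\{M_\sigma(p_i)<n^{-\xi}\}$$

has probability at least $1/I-o(1)$ on instance $0$. Fix this $i$, and write $p=p_i$, $j=j(i)$ and $q=q_j$.

**3. A rare candidate cannot be detected.**

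On instance $i$, *mark* the individuals carrying the changed genome. We study a modified process in which marks can be lost. An individual that loses its mark draws its scores from $q$, as do its descendants. Let $Z_t$ be the number of individuals born marked in generation $t$, so that $Z_0=r$. Marks are lost in two ways:

- The offspring of a prolific individual are born unmarked.
- All marks are erased just before generation $t$ is evaluated if $t$ is not live or if $Z_t>n^\xi M_t(p)$.

Marked individuals are thus clean. Whenever marks are present at an evaluation, (R2) and (9) give

$$Z_t/N_{j,t}\le Cn^{-1+2\eta}.\tag{11}$$

The *record* of a run lists, for each generation, the class, cleanliness and score at each position, followed by the rule's decisions. It determines $\mathcal E$. Given the preceding part of the record, the modified process and instance $0$ have the same conditional law for every entry, except for the scores at the $N=N_{j,t}$ clean positions of class $j$.

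On instance $0$, those scores have law $q^{\otimes N}$. In the modified process, given also the number $Z$ of marks present, the marked positions form a uniformly random $Z$-subset $S$. The likelihood ratio is then

$$\mathcal L=E_S\prod_{a\in S}\frac{p(x_a)}{q(x_a)}.$$

Let $\chi=\sum_xp(x)^2/q(x)-1$, and let $S'$ be an independent copy of $S$. Hoeffding's comparison gives

$$E_{q^{\otimes N}}[\mathcal L^2]=E(1+\chi)^{|S\cap S'|}\le(1+\chi Z/N)^Z\le e^{\chi Z^2/N}.$$

By Jensen's inequality, the relative entropy of these scores with respect to $q^{\otimes N}$ is at most $\log E[\mathcal L^2]\le\chi Z^2/N$. Convexity lets us average over the hidden value of $Z$. By the chain rule and (11), the relative entropy of the whole modified record with respect to instance $0$ is at most

$$Cn^{-2+4\eta}\,E\sum_tN_{j,t}\le Cn^{\beta-2+4\eta}=o(1).$$

By Pinsker's inequality, $\mathcal E$ has probability at least $1/I-o(1)$ in the modified process.

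**4. The candidate dies out.**

We stay in the modified process. Suppose $t<\sigma$ and $Z\ge1$ marks are present. Fix a marked individual, and let $\pi$ be the law of its score given $\mathcal F_t$. We claim that $|\pi-p|\le C\zeta$.

Write $Y=N\hat q_{j,t}$ for the observed score counts of the clean members of the class. Let $\theta(x)$ be the probability, before conditioning on these counts, that the other $N-1$ members have counts $Y$ with one $x$ removed. Then

$$\pi(x)=\frac{p(x)\theta(x)}{p\cdot\theta}.$$

Had the individual been unmarked, its conditional law would have been $\pi'(x)=q(x)\theta(x)/(q\cdot\theta)$. In that case, the $N-Z+1$ unmarked members would be exchangeable, and between $Y(x)-Z$ and $Y(x)$ of them would have score $x$. Hence $\pi'=\hat q_{j,t}+O(Z/N)=q+O(\zeta)$, by (R3), (11) and $\eta<1/4$. It follows that $\theta(x)/(q\cdot\theta)=1+O(\zeta)$, which proves the claim.

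By (3), for $t<\sigma$,

$$E[Z_{t+1}\mid\mathcal F_t]\le Z_t\,(s_t\cdot p)\,(1+C\zeta|h_t|).$$

This also holds when the marks have been erased. Therefore

$$W_t=\frac{Z_t}{M_t(p)\prod_{t'<t}(1+C\zeta|h_{t'}|)},$$

stopped at $\sigma$ and with $0/0=0$, is a nonnegative supermartingale starting at $1$. By (10), the product in the denominator is at most $2$. The maximal inequality shows that, except with probability $2n^{-\xi}$,

$$Z_t\le n^\xi M_t(p)\qquad\text{for all }t\le\sigma.\tag{12}$$

Next, given $\mathcal F_t$ with $t<\sigma$ and marks present, a position with score $x$ holds a marked individual with probability at most $Z_t/Y(x)\le Cn^{-1+2\eta}$. There are $o(n^{1-2\eta})$ prolific positions in the run. So, with probability $1-o(1)$, no marked individual is prolific before $\sigma$.

With probability at least $1/I-o(1)$, this event, (12) and $\mathcal E$ all occur. Then no mark is ever lost, no marked individual is returned, and $Z_\sigma<1$. The modified and true processes can be coupled to agree until a mark is lost. On instance $i$, the changed genome therefore dies out without being returned, with at least this probability. □

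### 5.3 Constructing Traps: The Lower Bounds

LEMMA 5.4. *Let $U,V\subseteq\Delta$ be nonempty. Suppose that no nonzero growth function is both nonnegative on $U$ and nonpositive on $V$. Then there are finite nonempty sets $U_0\subseteq U$ and $V_0\subseteq V$ and a constant $C_0$ such that every growth function satisfies*

$$\|\Psi\|\le C_0\max\Big\{-\min_{U_0}\Psi,\ \max_{V_0}\Psi\Big\}.\tag{13}$$

PROOF. The open sets $\{\Psi:\Psi(p)<0\}$ for $p\in U$ and $\{\Psi:\Psi(q)>0\}$ for $q\in V$ cover the growth functions of norm $1$. By Lemma 4.3(b), finitely many suffice. The corresponding maximum in (13) is continuous and positive on this compact set, so it has a positive minimum. Homogeneity completes the proof. □

PROOF OF THEOREM 5.1(c). Let $c$ be a level at which Definition 4.4 fails. The open sets $U=\{T>c\}$ and $V=\{T<c\}$ are both nonempty, since otherwise a constant growth function would serve.

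Suppose a nonzero $\Psi$ is nonnegative on $U$ and nonpositive on $V$. If it vanished at a point of $U$, it would have a local minimum there. A concave function is constant near an interior local minimum, so analyticity would give $\Psi=0$. Thus $\Psi>0$ on $U$. If it vanished at a point of $V$, that point would be a local and hence global maximum, which contradicts $\Psi>0$ on $U$. Thus $\Psi<0$ on $V$, contrary to the choice of $c$.

Lemma 5.4 therefore applies. Take $V_0$ as the residents and $U_0$ as the candidates, with arbitrary hosts, and choose $\kappa$ so that all of them lie in $\Delta_\kappa$. Put $\eta=1/20$, $b=1/2$ and $\beta=1+\xi$. Conditions (7) and (13) give $\|\Psi\|\le2C_0\xi$. For small $\xi\le\eta$, this makes $|\Psi|\le\eta/2$ on $\Delta_\kappa$, so (8) holds.

Every candidate is strictly better than every resident. Proposition 5.3 now proves the claim, with $\delta=1/(2|U_0|)$ and $\varepsilon$ smaller than the least of these gaps. □

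PROOF OF THEOREM 5.2. There are $p',p''\in\Delta$, a point $q$ on the segment between them, and a level $c$ with

$$T(q)<c<\min\{T(p'),T(p'')\}.$$

Let $U$ be the boundary of $\{T>c\}$ in $\Delta$, so that $T=c$ on $U$. Small translations of the segment preserve the displayed inequalities. Hence $q$ has an open neighborhood $V\subseteq\{T<c\}$ in which every point lies between two points of $U$.

A growth function that is nonnegative on $U$ is nonnegative on $V$, by concavity. If it is also nonpositive on $V$, it vanishes on an open set and is therefore zero. Lemma 5.4 supplies $U_0$, $V_0$ and $C_0$. Enlarge $U_0$ by finitely many points of $U$ so that its convex hull contains $V_0$; this preserves (13). Choose $\kappa$ so that $\Delta_\kappa$ contains a neighborhood of $U_0\cup V_0$, and put $\delta=1/(2|U_0|)$.

Given $\beta<2$ and $0<\eta<1/4$, let the residents be $U_0\cup V_0$ and put $\xi=\eta/2$. For each $q_i\in U_0$, choose a candidate $p_i\in\Delta_\kappa$ with host $q_i$, such that $T(p_i)>c$ and $|p_i-q_i|\le d$. Here $d>0$ is small enough that $4C_0\Lambda d\le\eta/2$.

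If $\Psi$ satisfies (7), then $\Psi\le2$ on $V_0$ and $\Psi\ge-\xi-\Lambda d\|\Psi\|$ on $U_0$. By (13),

$$\|\Psi\|\le C_0\big(2+\Lambda d\|\Psi\|\big),\qquad\text{so}\qquad\|\Psi\|\le4C_0.$$

Consequently $|\Psi(p_i)-\Psi(q_i)|\le\eta/2$ and $\Psi\ge-\eta$ on $U_0$. Concavity gives $\Psi\ge-\eta$ on $V_0$ as well. We have constructed a $(\beta,\eta)$-trap with $A=4C_0$.

All residents have value at most $c$. Choose $0<\varepsilon<\min_iT(p_i)-c$, so that a successful rule must return the changed genome. For (a), apply Proposition 5.3 with $b=1/2$ and $\eta<(3/2-\beta)/4$. For (b), apply it with $b=(2-\beta)/2$ and $\eta<(2-\beta)/8$. □

## 6. RELATED WORK

The question and the infinite population model come from Goschin, Littman and Ackley [9]. Goschin, Weinstein and Littman [10] showed that the cross-entropy method also optimizes quantiles, and proposed a proportional variant for the mean. Akimoto and Ollivier [2] proved monotone improvement of quantiles under truncation, and of the mean under proportional selection, in information-geometric optimization. These papers begin with a rule and identify its objective. Theorem 5.1 ranges over all rules in our model.

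Recent methods for other objectives select on statistics of a batch of evaluations. Cui and Niu [4] rank candidates by empirical CVaR. Parmas et al. [13] optimize expected weighted order statistics of $k$ samples, which approach CVaR as $k$ grows. Theorem 4.1 attains the objective itself with $k=2$, in an infinite population.

The closest mathematical work is on elicitation. Gneiting [8] used the failure of convexity of its level sets to show that CVaR cannot be elicited from one observation. Casalaina-Martin, Frongillo, Morgan and Waggoner [3] allowed $k$ observations. We use the same device as they do, a product over independent observations, to estimate a product of expectations. Under their regularity assumptions, level sets are zero sets of polynomials of degree at most $k$, and some smooth statistics cannot be elicited with one report for any finite $k$. Selection escapes this hierarchy because its effects multiply across generations.

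Growth rates that average the logarithm of an expectation are standard in the theory of fluctuating environments. Robson [14] derived non-expected utility from them. The linear case of Definition 4.4 has the form of Dekel's implicit expected utility [5]. Ranking types by the harshest environment they tolerate is the pessimization principle discussed by Metz, Mylius and Diekmann [12]. Our contribution on this side is the converse, that no adaptive one-sample rule reaches further at near-linear cost.

Two standard techniques appear in Section 5. Halving the population to obtain linear cost follows median elimination [6], which has access to the identities of the alternatives. The second-moment calculation for a hidden random subset comes from combinatorial testing [1].

## 7. CONCLUSIONS

With two evaluations per individual, selection can be directed toward any continuous objective on bounded scores. With one evaluation, and finitely many scores of probability bounded away from zero, the continuous objectives attainable at linear cost are exactly the survival objectives. This class includes mean plus variance. With three or more scores, it excludes mean minus variance, CVaR and the Sharpe ratio.

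Our schedules can be long, and they may reward a low score in some generations. It remains to find their best dependence on the accuracy, and to determine what is possible when higher scores must always be favored. We also do not know whether the exponents in Theorem 5.2 are tight.

The lower bounds rely on anonymous scores and on the permanent loss of extinct genomes. They do not cover algorithms that track ancestry, attach heritable statistics to individuals, or recreate genomes by mutation. How much of each resource is needed to replace the second evaluation is open.
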